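# Exact Error Exponents of Additive Two-Way Channels with Positive Markov Noise: Just Below the Critical Rate, and at All Rates for Large-Alphabet Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adapting inputs to past outputs does not enlarge the capacity region of the modulo additive-noise two-way channel with independent noises. We ask what it does for the error exponents of fixed-length codes. Each direction can serve as a feedback link for the other, but this link is noisy and already carries its own message. We show that in two regimes both users nevertheless attain, simultaneously, the exponents they would have with free noiseless feedback. First, suppose the noises are independent Markov chains with positive transition probabilities and both capacities are positive. Then the exponent region is the sphere-packing rectangle on a range of rates that extends strictly below both critical rates. Second, suppose the noises are $q$-ary symmetric, with error patterns given by fixed positive two-state Markov chains. For all sufficiently large $q$, we determine the exponent region at all positive rates below capacity. It is a rectangle whose sides are given by the sphere-packing exponent and one of its tangents.

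## I. Introduction

In a two-way channel [1], two users exchange messages at the same time, and each may choose its next input using everything it has received. Following [2], we call this adaptation. It can enlarge the capacity region [3], but for many channels it does not [2], [4], [5]. In particular, Song, Alajaji and Linder [4] proved that it is useless for the modulo additive-noise channel with independent stationary ergodic noises. They remarked that it can still improve error exponents, but did not say by how much.

For a one-way channel, the random coding and sphere-packing exponents agree above the critical rate [6], [7]; see [8] for Markov noise. Below that rate the best exponent is known only in special cases, such as [9]. For symmetric memoryless channels with noiseless feedback, the sphere-packing and straight-line bounds remain valid [10], [11], and sphere packing is attained at some rates below the critical rate [12], [13]. See [14] for recent work on noiseless feedback.

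Much less is known when feedback is noisy. Burnashev and Yamamoto [15] improved the zero-rate exponent of the binary symmetric channel using a dedicated feedback link that is sufficiently cleaner than the forward link. Bounds for Gaussian channels with a dedicated noisy link appear in [16], [17]. Achievable exponent pairs for the two-way Gaussian channel with finitely many messages appear in [18].

A two-way channel has no dedicated link. The return path may be the noisier one, and every symbol spent on feedback is taken from a message whose exponent should also be optimal. One would expect a trade-off between the two exponents. We prove that there is none in two regimes.

- For independent positive Markov noises with positive capacities, however small, both sphere-packing exponents are attained together down to rates strictly below the critical rates (Theorem 1).
- For symmetric noise with fixed Markov error patterns and a sufficiently large alphabet, we find the exponent region at all positive rates below capacity (Theorem 2).

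Both converses hold even with noiseless feedback. To our knowledge, these are the first exact exponent regions for two-way channels with full-support noise in a regime where adaptation helps.

The main idea is to send feedback only after the noise on a link has been atypical. The feedback overwrites a short part of a block in the opposite direction. This event is so rare that it raises the probability of any output block by at most a constant factor, so it costs nothing in the exponent. Blocks that look typical trigger no feedback, but they make more than the required progress, and the surplus pays for the missing feedback.

Several ingredients are classical. We use concatenation [19], a special signal for the receiver's leading candidate [20], and hashing on the return link [21]. The analysis tracks a function of the likelihoods, in the manner of [12], [13]. The converse follows the straight-line argument of [7], [11].

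Section II gives the models. Sections III and IV prove Theorems 1 and 2, and Section V concludes.

## II. Channel Models

### A. Two-Way Channel with Positive Markov Noise

Let $\mathcal Q=\{0,\dots,q-1\}$, with addition modulo $q$. Logarithms are natural. At time $i$ the users receive

$$Y_{1,i}=X_{1,i}+X_{2,i}+Z_{1,i},\qquad Y_{2,i}=X_{1,i}+X_{2,i}+Z_{2,i}.$$

The noise processes are independent of each other and of the messages. Each is a stationary Markov chain on $\mathcal Q$ whose transition probabilities are all positive and whose entropy rate is less than $\log q$. We call this *positive Markov noise*. It includes every nonuniform memoryless noise of full support.

**Definition 1.** In an $(n,M_1,M_2)$ code, the messages $W_j\in\{1,\dots,M_j\}$ are independent and uniform. User $j$ sends $X_{j,i}=f_{j,i}(W_j,Y_j^{i-1})$ and estimates the other message from $(W_j,Y_j^n)$. The code is *non-adaptive* if $X_j^n$ depends only on $W_j$, for $j=1,2$.

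**Definition 2.** The *exponent region* $\mathcal E(R_1,R_2)$ is the set of nonnegative pairs $(E_1,E_2)$ for which some sequence of codes satisfies

$$M_j\ge e^{nR_j},\qquad \liminf_{n\to\infty}-\tfrac1n\log\Pr\{\hat W_j\ne W_j\}\ge E_j,\qquad j=1,2.$$

Each user can subtract its own input. This leaves two *links*: link 1 carries $W_1$ and has noise $Z_2$, and link 2 carries $W_2$ and has noise $Z_1$. We drop the link index when discussing a single link. Its noise law is $P$, and $P(y|x)=P(y-x)$ for words $x,y$.

We write $f\lesssim g$ if $f\le cg$ for a constant $c$ depending only on the channel and on fixed parameters such as $\rho$ below. We write $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$.

Let $e^{-L}$ be the smallest transition probability of the two chains. Let $e^{\psi(t)}$ be the spectral radius of the transition matrix with its entries raised to the power $t$. For words $z',z''$, and for $z\in\mathcal Q^k$,

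$$P(z'z'')\asymp P(z')P(z''),\qquad e^{-Lk}\le P(z)\le1,\qquad \sum_{z\in\mathcal Q^k}P(z)^t\asymp e^{k\psi(t)}.\tag{1}$$

The function $\psi$ is analytic and convex, with $\psi(0)=\log q$ and $\psi(1)=0$. The entropy rate is $-\psi'(1)$. Hence $\psi$ is not affine, and so it is strictly convex.

Throughout, $s=1/(1+\rho)$. Gallager's function and its derivative are

$$E_0(\rho)=\rho\log q-(1+\rho)\psi(s),\qquad E_0'(\rho)=\log q-\psi(s)+s\psi'(s).\tag{2}$$

Thus $E_0$ is strictly increasing and strictly concave, and $E_0(0)=0$. The capacity of the link is $C=E_0'(0)>0$, and its critical rate is $R_{\rm cr}=E_0'(1)$. Put

$$F(R,\bar\rho)=\sup_{0\le\rho\le\bar\rho}\,[E_0(\rho)-\rho R].$$

The random coding exponent is $F(R,1)$, and the sphere-packing exponent is $E_{\rm sp}(R)=F(R,\infty)$.

### B. Two-Way Channel with Bursty Symmetric Noise

An *error pattern* is a stationary Markov chain on $\{0,1\}$ with positive transition probabilities $p_{00},p_{01},p_{10},p_{11}$. It defines *bursty symmetric noise*: the noise symbol is $0$ in state $0$, and is an independent uniform nonzero symbol in state $1$. The case $p_{01}=p_{11}$ is the memoryless $q$-ary symmetric channel. Set

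$$\kappa=\frac{p_{11}}{q-1},\qquad \Lambda=\frac{(q-1)p_{10}p_{01}}{p_{11}^2},\qquad \omega=\frac{p_{00}p_{11}}{p_{01}p_{10}}.$$

If $z\in\mathcal Q^k$ has $\nu(z)$ zeros and $\nu'(z)$ pairs of adjacent zeros, multiplying the transition probabilities gives

$$P(z)\asymp\kappa^k\Lambda^{\nu(z)}\omega^{\nu'(z)}.\tag{3}$$

Suppose $x,x'\in\mathcal Q^k$ differ in every position. Each output symbol then matches neither word or exactly one of them. By (3), $\sum_y\sqrt{P(y|x)P(y|x')}\asymp e^{-kE_B}$ for $q\ge3$, where $e^{-E_B}$ is the spectral radius of

$$\kappa\begin{pmatrix}q-2&2\sqrt\Lambda\\ q-2&(1+\sqrt\omega)\sqrt\Lambda\end{pmatrix}.\tag{4}$$

## III. Exponent Region for Positive Markov Noise

**Theorem 1.** *For every channel of Section II-A there are $\bar\rho_1,\bar\rho_2>1$ such that, for all rates $0<R_j<C_j$,*

$$\big(F_1(R_1,\bar\rho_1),\,F_2(R_2,\bar\rho_2)\big)\in\mathcal E(R_1,R_2).$$

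*The rates $\bar R_j=E_{0,j}'(\bar\rho_j)$ satisfy $\bar R_j<R_{{\rm cr},j}$. Whenever $\bar R_j\le R_j<C_j$ for $j=1,2$,*

$$\mathcal E(R_1,R_2)=[0,E_{{\rm sp},1}(R_1)]\times[0,E_{{\rm sp},2}(R_2)].$$

### A. Achievability

We first prove a coding result that serves both theorems. Define

$$a=\tfrac14\min_{j=1,2}\big[2E_{0,j}(\tfrac12)-E_{0,j}(1)\big],\qquad \delta=\frac{a^2}{8L}.$$

On each link, $0<4a\le E_0(1)\le\log q\le L$. Hence $\delta\le a/32$.

Let $Q_0$ be uniform on $\mathcal Q^\ell$. Given two further distributions $Q_1,Q_2$ on $\mathcal Q^\ell$, put

$$\mu_{i,t}(y)=\sum_xQ_i(x)P(y|x)^t.$$

The quantity $\mu_{0,t}$ does not depend on $y$, and $q^\ell\mu_{0,s}^{1+\rho}\asymp e^{-\ell E_0(\rho)}$. After feedback, the receiver's leading message will use $Q_1$ and almost all its competitors will use $Q_2$.

**Definition 3.** Every $\rho\in[0,1]$ is *admissible* for a link. A number $\rho>1$ is admissible if $(\rho-1)L\le\delta$ and, for all large $\ell$, there are $Q_1,Q_2$ such that

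$$e^{-\delta\ell}\mu_{0,t}\lesssim\mu_{i,t}(y)\lesssim e^{\delta\ell}\mu_{0,t}\quad\text{for all } i,\ y \text{ and } t\in\{s,\tfrac12,\tfrac23\},\tag{5}$$

$$\sum_y\mu_{1,s}(y)\mu_{2,s}(y)^\rho\lesssim e^{-\ell E_0(\rho)},\qquad \sum_y\mu_{1,1/2}(y)\mu_{2,1/2}(y)\lesssim e^{-\ell E_0(\rho)}.\tag{6}$$

**Proposition 1.** *Let $\rho_j$ be admissible for link $j$ and let $R_j>0$, for $j=1,2$. There are codes with $M_j=\lceil e^{nR_j}\rceil$ and*

$$\Pr\{\hat W_j\ne W_j\}\le\exp\big(-n[E_{0,j}(\rho_j)-\rho_jR_j]+O(\sqrt n)\big),\qquad j=1,2.$$

The proof takes Steps 1–5. We use $K$ blocks of length $\ell$, with $K=\ell=\lfloor\sqrt n\rfloor$, and take $n$ large. Call a link *assisted* if its $\rho$ exceeds 1, and *plain* otherwise. On an assisted link, $(\rho-1)L\le\delta$ implies

$$\rho<\tfrac32,\qquad E_0(\rho)\le E_0(1)+\delta.\tag{7}$$

**Step 1: inner codes.** For an assisted link, put

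$$r=E_0(1)+a,\qquad h=\log q-r,\qquad N=\lceil e^{r\ell}\rceil.$$

By (2) and the definition of $a$,

$$h/3-\psi(\tfrac23)=\big(2E_0(\tfrac12)-r\big)/3\ge a.\tag{8}$$

The link has three inner codebooks $(c_{i,u})_{u=1}^N$ in $\mathcal Q^\ell$, for $i=0,1,2$. An inner word $c$ *explains* $y$ if $P(y|c)\ge e^{-h\ell}$. An output block is *clean* if some inner word explains it. Let

$$A_{i,t}(y)=\frac1N\sum_uP(y|c_{i,u})^t.$$

**Lemma 1.** *The inner words can be chosen so that, for each $i$,*

$$A_{i,t}(y)\le2\mu_{i,t}(y)\quad\text{if } y \text{ is not clean and } t\in\{s,\tfrac12\},\tag{9}$$

$$\sum_{y\ {\rm clean}}A_{i,1/2}(y)^2\lesssim e^{-(E_0(1)+a-3\delta)\ell}.\tag{10}$$

*Proof.* Draw all words independently, with $c_{i,u}\sim Q_i$.

For (9), set to zero every summand whose word explains $y$. This changes nothing when $y$ is not clean. The summands now lie in $[0,e^{-th\ell}]$ and have mean at most $\mu_{i,t}(y)$. By Chernoff's bound, their average exceeds $2\mu_{i,t}(y)$ with probability at most $\exp(-N\mu_{i,t}(y)e^{th\ell}/3)$. By (5),

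$$N\mu_{i,t}(y)e^{th\ell}\gtrsim e^{-\delta\ell}\exp\big(\ell[r+\psi(t)-\log q+th]\big).$$

The bracket equals $a/2$ for $t=\frac12$. For $t=s$ it equals $s(\rho r-E_0(\rho))$, which is at least $a/2$ because $E_0(\rho)\le\rho E_0(1)$. The failure probability is therefore doubly exponentially small. A union bound gives (9) with probability tending to one.

For (10), expand the square into pairs of words and take expectations. Pairs with equal indices contribute at most $1/N\le e^{-(E_0(1)+a)\ell}$. For distinct indices, $y$ is explained either by a word of the pair or by a third word.

In the first case, bound the indicator by $(P(y|c)e^{h\ell})^{1/6}$. By (5) and (8), the contribution is at most

$$2e^{h\ell/6}\sum_y\mu_{i,2/3}\,\mu_{i,1/2}\lesssim e^{(2\delta-a)\ell}e^{-(r+E_0(1))\ell/2}\le e^{-(E_0(1)+a-2\delta)\ell}.$$

In the second case, use the power $\frac23$ instead. For each $y$, the probability that some third word explains it is

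$$\lesssim Ne^{2h\ell/3}e^{\delta\ell}\mu_{0,2/3}\lesssim e^{(\delta-a)\ell}.$$

This event is independent of the pair, whose total weight is $\sum_y\mu_{i,1/2}^2\lesssim e^{(2\delta-E_0(1))\ell}$.

Thus (10) holds in expectation. By Markov's inequality, it holds for all three $i$ with probability at least $1/4$, after multiplying the constant by 4. ∎

Fix such inner codes.

**Step 2: the coding scheme.** All random choices below are independent, uniform and known to both users. They will be fixed at the end.

On a plain link, draw a word $x_k(m)\in\mathcal Q^\ell$ for each block $k$ and message $m$. Put $V_k(y|m)=P(y|x_k(m))$.

On an assisted link, draw an index $u_k(m)\in\{1,\dots,N\}$ and a label $g_k(m)\in\{1,\dots,J\}$, where $J=\lceil e^{2\delta\ell}\rceil$. A *request* $b$ is either a label or the empty request $\varnothing$. Define

$$x_k(m,b)=c_{i,u_k(m)},\qquad i=\begin{cases}0,&b=\varnothing,\\1,&b=g_k(m),\\2,&\text{otherwise.}\end{cases}$$

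With $b_k$ the receiver's request for block $k$, put

$$V_k(y|m)=P(y|x_k(m,b_k))+e^{-6\delta\ell}\sum_{i=0}^2P(y|c_{i,u_k(m)}).$$

We call these random words, indices and labels the *tables* of the link. On either kind of link, the receiver sees output blocks $y_1,y_2,\dots$ and keeps the scores

$$\pi_k(m)=\prod_{j\le k}V_j(y_j|m).$$

It finally decodes to a message of largest score $\pi_K$.

*Forming requests.* For a score vector $\pi$, let $v_m=\pi(m)^s$. Let $S$ be the sum of the $v_m$ with the two largest removed, and let $D(\pi,m)=v_m/S$.

On an assisted link, $b_1=b_2=\varnothing$. For $k\ge3$, let $\hat m$ maximize $\pi_{k-2}$. If

$$y_{k-2}\text{ is not clean}\quad\text{and}\quad D(\pi_{k-2},\hat m)\ge e^{2L\ell},$$

then $b_k=g_k(\hat m)$, and block $k$ is *active* with *leader* $\hat m$. Otherwise $b_k=\varnothing$ and block $k$ is *idle*.

*Sending requests.* Let $\ell_0=\lceil a\ell/(2L)\rceil$. For every block of the opposite link, draw $J$ *request words* in $\mathcal Q^{\ell_0}$. To send a nonempty $b_k$, the receiver overwrites the first $\ell_0$ symbols of its own transmission in block $k-1$ by request word number $b_k$.

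The other user looks at the corresponding $\ell_0$ outputs. It sets $\hat b_k$ to the first label whose request word has likelihood at least $q^{-\ell_0}$, or to $\varnothing$ if there is none. Also $\hat b_1=\hat b_2=\varnothing$.

In block $k$, a user with message $W$ sends $x_k(W,\hat b_k)$, or $x_k(W)$ on a plain link. It overwrites the beginning of this word if it has a request of its own.

**Step 3: feedback costs only a constant factor per block.**

**Lemma 2.** *On either link, condition on its message $W$, its tables and its first $k-1$ output blocks. The probability that the $k$th output block equals $y$ is then $\lesssim V_k(y|W)$.*

*Proof.* We condition on more: both messages, all tables, the noise of this link through block $k-1$, the noise of the opposite link through block $k-2$, and all request words except those of the opposite link in block $k-1$. These data determine the first $k-1$ output blocks of this link.

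The word sent in block $k$ depends in addition only on the opposite link's noise and request words in block $k-1$. Given those as well, the noise of block $k$ has law $\lesssim P$, by (1) and the independence of the two noises. The word sent is $x_k(W,b_k)$, or $x_k(W)$ on a plain link, unless one of two events occurs. In bounding their probabilities, $P$, $h$ and $E_0$ refer to the opposite link.

*The sender overwrites its word.* This requires that the opposite link is assisted and that its block $k-1$ was not clean. The word sent in that block differs from an inner word in at most the first $\ell_0$ positions. Such a change alters a likelihood by a factor at most $e^{L(\ell_0+1)}\lesssim e^{a\ell/2}$. So the noise block $Z$ satisfied $P(Z)\lesssim e^{-(h-a/2)\ell}$. By (1) and (8), this has conditional probability

$$\lesssim e^{-(h-a/2)\ell/3}\sum_zP(z)^{2/3}\lesssim e^{-5a\ell/6}.$$

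*The request is misread.* The conditional probability that a transmitted request word fails the test is

$$\lesssim q^{-\ell_0/2}\sum_{z\in\mathcal Q^{\ell_0}}P(z)^{1/2}\lesssim e^{-\ell_0E_0(1)/2}\le e^{-8\delta\ell}.$$

A request word that was not sent is uniform and independent of the output, so the same expression bounds its probability of passing. Hence $\hat b_k\ne b_k$ has conditional probability $\lesssim Je^{-8\delta\ell}\lesssim e^{-6\delta\ell}$.

Overwriting multiplies the likelihood of $y$ by a factor $\lesssim e^{a\ell/2}$, and $e^{a\ell/2}e^{-5a\ell/6}\le e^{-6\delta\ell}$. On an assisted link, both events are therefore covered by the second term of $V_k$. On a plain link only overwriting can occur, and it contributes $\lesssim P(y|x_k(W))$. Averaging over the extra conditioning finishes the proof. ∎

By Lemma 2, the mean error probability on a link with $M$ messages satisfies

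$$\bar P_e\le\frac{c^K}{M}\,\mathbb E\sum_{y_1,\dots,y_K}\ \sum_{m\ne\hat W}\pi_K(m)\tag{11}$$

for a constant $c$. The expectation is over the tables of this link only. The opposite link no longer appears.

On a plain link, for $m\ne\hat W$ we have

$$\pi_K(m)\le\pi_K(m)^s\Big(\sum_{m'\ne m}\pi_K(m')^s\Big)^\rho.$$

Independence and Jensen's inequality give $\bar P_e\le c^KM^\rho(q^\ell\mu_{0,s}^{1+\rho})^K$, which is the required bound. It remains to treat an assisted link.

**Step 4: two potentials.** Summing over ordered pairs of distinct messages, define

$$\Psi_1(\pi)=\sum_{m\ne m'}v_mv_{m'}\Big(\sum_{j\notin\{m,m'\}}v_j\Big)^{\rho-1},\qquad \Psi_2(\pi)=\sum_{m\ne m'}\sqrt{\pi(m)\pi(m')}.$$

The first is a variant of Gallager's bound for lists of size two, and under random coding it decays with exponent $E_0(\rho)$. The second bounds the innermost sum in (11), but under random coding it decays only with exponent $E_0(1)$. The next lemma shows that $\Psi_2$ can far exceed $\Psi_1$ only when the pairs containing one message dominate both.

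**Lemma 3.** *(a) $\Psi_2(\pi)\le\max_mD(\pi,m)^{\rho-1}\,\Psi_1(\pi)$.*

*(b) If $D=D(\pi,\hat m)>1$, the terms with $\hat m\notin\{m,m'\}$ make up at most a fraction $3D^{-1/2}$ of each potential.*

*Proof.* For (a), use

$$\sqrt{\pi(m)\pi(m')}=(v_mv_{m'})^{(1+\rho)/2}\le v_mv_{m'}(\max_jv_j)^{\rho-1},$$

and note that every inner sum in $\Psi_1$ is at least $S$.

For (b), $v_{\hat m}>S$ forces $\hat m$ to be one of the two removed messages. Let $m^*$ be the other, and put $T=v_{m^*}+S$.

In $\Psi_1$, the terms containing $\hat m$ sum to at least $2v_{\hat m}TS^{\rho-1}$. Splitting the other terms according to whether they contain $m^*$, we bound their sum by

$$2v_{m^*}S(2v_{\hat m})^{\rho-1}+S^2\big(v_{\hat m}^{\rho-1}+T^{\rho-1}\big)\le4TSv_{\hat m}^{\rho-1}+S^2T^{\rho-1}.$$

The ratio is at most $2D^{\rho-2}+D^{-1}\le3D^{-1/2}$.

For $\Psi_2$, let $S'=\sum_{m\ne\hat m,m^*}\sqrt{\pi(m)}$ and $T'=\sqrt{\pi(m^*)}+S'$. The terms containing $\hat m$ sum to $2\sqrt{\pi(\hat m)}\,T'$, and the others to at most $2S'T'$. Since $S'\le S^{(1+\rho)/2}$, the ratio is at most $D^{-(1+\rho)/2}$. ∎

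**Step 5: decay of the potential.** Write $E=E_0(\rho)$ and

$$\Psi=\Psi_1+e^{-4\delta\ell}\Psi_2.$$

Let $\chi_k$ be the indicator that $y_k$ is clean, with $\chi_{-1}=\chi_0=1$. Fix the outputs and tables of the first $k-1$ blocks, and let $\mathbb E_k$ average over the tables of block $k$. We claim that

$$\sum_{y_k\text{ clean}}\mathbb E_k\Psi(\pi_k)\lesssim e^{-(E+\delta)\ell}\,\Psi(\pi_{k-1}),\tag{12}$$

$$\sum_{y_k\text{ not clean}}\mathbb E_k\Psi(\pi_k)\lesssim e^{-E\ell}e^{\delta\ell\chi_{k-2}}\,\Psi(\pi_{k-1}).\tag{13}$$

In an idle block, put $i(m)=0$ for all $m$. In an active block, put $i(\hat m)=1$ and $i(m)=2$ for $m\ne\hat m$. Other messages share the leader's label independently, each with probability $1/J$. So in either case the variables $V_k(y|m)$ are independent across $m$.

Let $t\in\{s,\frac12\}$. Since $x\mapsto x^t$ is subadditive and $t\ge\frac13$,

$$\mathbb E_kV_k(y|m)^t\le A_{i(m),t}(y)+2e^{-2\delta\ell}\sum_iA_{i,t}(y).\tag{14}$$

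We also have $e^{-L\ell}\le V_k\le4$.

*Proof of (12).* The bounds on $V_k$ and the inequality $(1-2s)L\le\delta$ show that block $k$ multiplies the $(m,m')$ term of either potential by a factor

$$\lesssim e^{\delta\ell}\sqrt{V_k(y|m)V_k(y|m')}.$$

Take expectations and sum over clean $y$. By (14), (10) and (7), the result is $\lesssim e^{-(E+a-5\delta)\ell}$. This proves (12), since $a\ge32\delta$.

*Proof of (13).* If $y$ is not clean, then (14), (9) and (5) give $\mathbb E_kV_k(y|m)^t\lesssim\mu_{i(m),t}(y)$. Use independence, and Jensen's inequality for the power $\rho-1$. After summing over these $y$, the expected $(m,m')$ terms of the two potentials are at most constants times

$$v_mv_{m'}\sum_y\mu_{i(m),s}\,\mu_{i(m'),s}\Big(\sum_{j\notin\{m,m'\}}v_j\mu_{i(j),s}\Big)^{\rho-1}$$

and

$$\sqrt{\pi(m)\pi(m')}\sum_y\mu_{i(m),1/2}\,\mu_{i(m'),1/2},$$

where $\pi=\pi_{k-1}$. Also, one block changes each $D(\pi,m)$ by a factor at most $(4e^{L\ell})^s\le e^{L\ell}$.

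Suppose block $k$ is active. By (6), the terms with $\hat m\in\{m,m'\}$ are multiplied by a factor $\lesssim e^{-E\ell}$. By (5) and (7), the other terms are multiplied by a factor $\lesssim e^{(3\delta-E)\ell}$. Since $D(\pi_{k-1},\hat m)\ge e^{L\ell}$, Lemma 3(b) shows that those other terms make up at most a fraction $3e^{-L\ell/2}\le3e^{-3\delta\ell}$ of $\Psi$. This gives (13).

Suppose block $k$ is idle. Then $\Psi_1$ is multiplied by a factor $\lesssim e^{-E\ell}$, and $\Psi_2$ by a factor $\lesssim e^{(\delta-E)\ell}$. This gives (13) if $\chi_{k-2}=1$. If $\chi_{k-2}=0$, the request rule implies $\max_mD(\pi_{k-1},m)\le e^{3L\ell}$. Lemma 3(a) then gives $\Psi_2\le e^{3\delta\ell}\Psi_1$. The weight $e^{-4\delta\ell}$ in $\Psi$ absorbs the extra factor $e^{\delta\ell}$, so (13) holds again.

Now let $\Phi_k=e^{\delta\ell(\chi_k+\chi_{k-1})}\Psi(\pi_k)$. By (12) and (13),

$$\sum_{y_k}\mathbb E_k\Phi_k\lesssim e^{-E\ell}\Phi_{k-1}.$$

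Moreover, $\Phi_0\le2e^{2\delta\ell}M^{1+\rho}$ and $\Psi_2(\pi_K)\le e^{4\delta\ell}\Phi_K$. Iterating and substituting in (11) gives

$$\bar P_e\le M^\rho\exp\big(-K\ell E+O(K+\ell)\big).$$

By Markov's inequality, some realization of the tables and request words makes both error probabilities at most three times their means. This proves Proposition 1. ∎

**Step 6: all $\rho$ slightly above 1 are admissible.** For a word $d$, let $B(d)=\sum_z\sqrt{P(z)P(z-d)}$. The average of $B$ over $\mathcal Q^k$ is $\asymp e^{-kE_0(1)}$. We claim that, for some $\eta\in(0,L]$,

$$\min_{d\in\mathcal Q^k}B(d)\lesssim e^{-k(E_0(1)+\eta)}.\tag{15}$$

By (1), there is $c\ge1$ such that $B(d'd'')$ is always within a factor $c$ of $B(d')B(d'')$. If $cB(d)<e^{-kE_0(1)}$ for some word $d$ of some length $k$, repeating $d$ proves (15).

Suppose there is no such word. Fix $k$ with $e^{kE_0(1)}>c^3$, and consider a word $d$ made of $m$ segments of length $k$, of which $j$ are all zero. Cutting these out takes at most $2j$ cuts and leaves at most $j+1$ other pieces. Since $B=1$ on zero words,

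$$B(d)\ge c^{-1}e^{-kmE_0(1)}\big(e^{kE_0(1)}/c^3\big)^j.$$

For uniform $d$, the count $j$ is binomial with parameters $m$ and $q^{-k}$. The mean of the last factor therefore grows exponentially in $m$. This contradicts the average of $B$, and proves (15).

Let $\ell_1=\lceil\delta\ell/L\rceil$. Under $Q_1$, let the first $\ell_1$ symbols be zero. Under $Q_2$, let them form a minimizer in (15). Under both, let the remaining symbols be independent and uniform. Then (1) gives (5), together with

$$\sum_y\mu_{1,1/2}\,\mu_{2,1/2}\lesssim e^{-\ell(E_0(1)+\delta\eta/L)}.$$

We have $\mu_{i,s}\le e^{(1/2-s)L\ell}\mu_{i,1/2}$ and $\mu_{2,s}\le1$. So the first sum in (6) is at most $e^{(\rho-1)L\ell}$ times the second. Since $E_0(\rho)\le E_0(1)+(\rho-1)L$, every

$$\rho\le\bar\rho:=1+\frac{\delta\eta}{2L^2}$$

is admissible. Proposition 1 now gives the first assertion of Theorem 1. By strict concavity, $\bar R<R_{\rm cr}$, and $F(R,\bar\rho)=E_{\rm sp}(R)$ for $R\ge\bar R$. ∎

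### B. Converse

Fix a link, and condition on the opposite link's message and entire noise sequence. The sender's inputs become functions of its message and the past outputs of its own link. The law of its noise is unchanged. It therefore suffices to bound one-way codes with noiseless feedback.

Let $\beta_k$ be the minimum of $\sum_y\min\{P_m(y),P_{m'}(y)\}$ over the output laws $P_m,P_{m'}$ of two feedback strategies of length $k$. Put $\beta_0=1$.

**Lemma 4.** *Let $\rho>0$ and $\tau\in(0,1]$ satisfy $\tau E_0'(\rho)<R$, and let $n_1=\lfloor\tau n\rfloor$. Every feedback code of length $n$ with $M\ge e^{nR}$ messages has*

$$P_e\ge\beta_{n-n_1}\exp\big(-n_1[E_0(\rho)-\rho E_0'(\rho)]-o(n)\big).$$

*Proof.* Consider the law proportional to $P(z)^s$ on $\mathcal Q^{n_1}$. By (1) and Chernoff's bound, $n_1^{-1}\log P(z)$ converges in probability to $\psi'(s)$ under this law. Using (2), we obtain a set $\mathcal T$ of noise words with

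$$|\mathcal T|=q^{n_1}e^{-n_1E_0'(\rho)+o(n)},\qquad |\mathcal T|\min_{z\in\mathcal T}P(z)=e^{-n_1[E_0(\rho)-\rho E_0'(\rho)]+o(n)}.$$

For each message, the map from noise to output is a bijection. For each $y\in\mathcal Q^{n_1}$, list the messages whose corresponding noise lies in $\mathcal T$. The list sizes sum to $M|\mathcal T|$, which is at least $2q^{n_1}$ for large $n$.

Split each list into disjoint pairs, leaving out at most one message. This gives at least $M|\mathcal T|/4$ pairs. For every continuation of $y$, the decoder is wrong for at least one member of each pair. By (1), each pair contributes $\gtrsim M^{-1}\beta_{n-n_1}\min_{\mathcal T}P$ to the error probability. Summing proves the lemma. ∎

For $\bar R\le R<C$, choose $\rho_0$ with $E_0'(\rho_0)=R$. Apply Lemma 4 with $\tau=1$ and let $\rho\downarrow\rho_0$. The exponent is at most $E_0(\rho_0)-\rho_0R=E_{\rm sp}(R)$. This completes the proof of Theorem 1. ∎

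**Remark 1.** If both rates are at least critical, non-adaptive random codes already attain the rectangle. This threshold is sharp for memoryless binary noises with crossover probabilities in $(0.046,\frac12)$. For these, Barg and McGregor [9] proved that the best exponent without feedback equals $F(R,1)$ on an interval immediately below $R_{\rm cr}$. Since $F(R,1)<E_{\rm sp}(R)$ there, adaptation strictly enlarges the exponent region when either rate lies just below its critical value.

## IV. Exponent Region for Bursty Symmetric Noise

For large alphabets, the same scheme is optimal at all rates.

**Theorem 2.** *Fix any two error patterns, one for each link. There is $q_0$ such that the following holds for the channel of Section II-B whenever $q\ge q_0$. With $E_{B,j}$ given by (4), the equation $E_{0,j}(\rho_j^*)=E_{B,j}$ has a unique solution $\rho_j^*$, and $\rho_j^*>1$. For all rates $0<R_j<C_j$,*

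$$\mathcal E(R_1,R_2)=[0,F_1(R_1,\rho_1^*)]\times[0,F_2(R_2,\rho_2^*)].$$

*Explicitly, on each link, with $R^*=E_0'(\rho^*)$,*

$$F(R,\rho^*)=\begin{cases}E_B-\rho^*R,&0<R\le R^*,\\ E_{\rm sp}(R),&R^*\le R<C.\end{cases}$$

### A. Achievability

By Proposition 1, it suffices to show that $\rho^*$ exists and that every $\rho\in(1,\rho^*]$ is admissible. In this subsection, $o$, $O$ and $\Theta$ refer to $q\to\infty$. The constants in $\lesssim$ may depend on $q$, but not on $\ell$. We have

$$\Lambda=\Theta(q),\qquad L=\log q+O(1),\qquad q\kappa\to p_{11}.$$

Split $\mathcal Q$ into two disjoint sets of at least $q/3$ letters each. Let $Q_1$ and $Q_2$ have independent symbols, uniform on the first and second set respectively.

Let $t\in[\frac13,\frac23]$. Under any $Q_i$, the zeros of $y-x$ occur independently, each with probability at most $3/q$. For large $q$, each zero multiplies the $t$th power of the right side of (3) by a factor between $1$ and $O(q^t)$. Hence

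$$\kappa^{t\ell}\lesssim\mu_{i,t}(y)\lesssim\kappa^{t\ell}e^{O(q^{t-1})\ell},\qquad i=0,1,2.\tag{16}$$

We need two finer estimates, both from the following fact. Let $\Omega$ be a positive matrix of fixed size and bounded entries, whose first row and first column consist of ones. For a vector $w$, let $\lambda(w)$ be the spectral radius of $\Omega\,\mathrm{diag}(w)$. At $w=(1,0,\dots,0)$, the only nonzero eigenvalue is $1$. It is simple, with right eigenvector $(1,\dots,1)$ and left eigenvector $(1,0,\dots,0)$. So $\lambda$ is smooth near this point, and each of its partial derivatives tends to $1$ there, uniformly in $\Omega$.

First take $\Omega(\alpha,\alpha')=\omega^{t\alpha\alpha'}$ on $\{0,1\}$ and $w=(1-1/q,\ \Lambda^t/q)$. By (3), $\mu_{0,t}\asymp(\kappa^t\lambda(w))^\ell$. The fact gives $\lambda(w)=1+(1+o(1))\Lambda^t/q$. Therefore, uniformly for $\rho\in[\frac12,2]$,

$$E_0(\rho)=-\log(q\kappa)-(1+\rho)(1+o(1))\Lambda^s/q.\tag{17}$$

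Next, record whether a uniform output symbol matches each of two input symbols. On the states $00,10,01,11$, take $\Omega(\sigma,\sigma')=\omega^{t(\sigma_1\sigma_1'+\sigma_2\sigma_2')}$ and

$$w_\theta=\Big(1-\frac2q+\frac\theta{q^2},\ \ \Lambda^t\Big(\frac1q-\frac\theta{q^2}\Big),\ \ \Lambda^t\Big(\frac1q-\frac\theta{q^2}\Big),\ \ \frac{\theta\Lambda^{2t}}{q^2}\Big).$$

Independent uniform inputs correspond to $\theta=1$. Inputs drawn from $Q_1$ and $Q_2$ never agree, and correspond to $\theta=0$. Thus

$$\sum_y\mu_{1,t}\,\mu_{2,t}\asymp q^\ell\mu_{0,t}^2\,e^{-\ell\Delta_t},\qquad \Delta_t=\log\frac{\lambda(w_1)}{\lambda(w_0)}=(1+o(1))\frac{\Lambda^{2t}}{q^2}.\tag{18}$$

Taking $t=\frac12$ gives $E_B-E_0(1)=\Delta_{1/2}=\Theta(1/q)$. On the other hand, (17) gives

$$E_0\Big(1+\frac1{\log q}\Big)-E_0(1)=\big(2-2e^{-1/4}+o(1)\big)\frac{\sqrt\Lambda}{q}=\Theta(q^{-1/2}).$$

So $\rho^*>1$ exists for large $q$, and it is unique by monotonicity. By concavity,

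$$\rho^*-1=O\Big(\frac1{\sqrt q\,\log q}\Big).\tag{19}$$

By (17), both $E_0(\frac12)$ and $E_0(1)$ tend to $\log(1/p_{11})$. Hence $a=\Theta(1)$ and $\delta=\Theta(1/\log q)$.

Let $1<\rho\le\rho^*$ and let $q$ be large. Then (19) gives $(\rho-1)L\le\delta$, and (16) gives (5). The second sum in (6) is $\asymp e^{-\ell E_B}\le e^{-\ell E_0(\rho)}$.

For the first sum, (16) and (19) give

$$\mu_{2,s}(y)^{\rho-1}\lesssim\mu_{0,s}^{\rho-1}\,e^{O(1/(q\log q))\ell}.$$

Combining this with (18),

$$\sum_y\mu_{1,s}\,\mu_{2,s}^\rho\lesssim\exp\Big(-\ell\Big[E_0(\rho)+\Delta_s-O\Big(\frac1{q\log q}\Big)\Big]\Big).$$

By (19), $\Lambda^{2s}=(1+o(1))\Lambda$. So $\Delta_s=\Theta(1/q)$, which exceeds the last term. This proves (6). All estimates are uniform in $\rho\in(1,\rho^*]$, so one $q_0$ serves all rates. ∎

### B. Converse

We need the exponent of two messages with feedback. With memory, the encoder might gain by sometimes assigning both messages the same input in order to probe the noise. The next lemma rules this out for large $q$.

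**Lemma 5.** *For every sufficiently large $q$, $\beta_n\ge e^{-nE_B-O(\sqrt n)}$ as $n\to\infty$.*

*Proof.* Fix two feedback strategies. Let $\sigma(i)\in\{0,1\}^2$ record whether the $i$th output equals each strategy's $i$th input, and put $\sigma(0)=00$. Define

$$G(\sigma,\sigma')=\kappa\,\Lambda^{(\sigma_1'+\sigma_2')/2}\,\omega^{(\sigma_1\sigma_1'+\sigma_2\sigma_2')/2},$$

$$\gamma(\sigma,\sigma')=(\sigma_1'-\sigma_2')\log\Lambda+(\sigma_1\sigma_1'-\sigma_2\sigma_2')\log\omega.$$

By (3), $\sqrt{P_m(y)P_{m'}(y)}$ is within constant factors of the product of $G$ along the path of states. Likewise, $\log(P_m(y)/P_{m'}(y))$ differs by a bounded amount from the sum of $\gamma$ along the path. We construct a law $U$ on output words, one symbol at a time.

*Steps with different inputs.* Here $q-2$ outputs lead to state $00$, and one output leads to each of $10$ and $01$. By (4), there is a positive function $\varphi$ with $\varphi(00)=1$ and $\varphi(10)=\varphi(01)$ such that

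$$\sum_{\text{outputs}}G(\sigma,\sigma')\varphi(\sigma')=e^{-E_B}\varphi(\sigma).$$

For $\sigma=11$, this equation defines $\varphi(11)$. Let $U$ choose the next output with probability proportional to its summand.

As $q\to\infty$, we have $(q-2)\kappa\to p_{11}$, while $G(\sigma,10)$ and $G(\sigma,01)$ are $O(q^{-1/2})$. Hence $e^{-E_B}\to p_{11}$ and $\varphi\to1$.

By symmetry, the conditional mean $\bar\gamma(\sigma)$ of $\gamma$ vanishes at $00$ and $11$. Also $\bar\gamma(10)=-\bar\gamma(01)=O(q^{-1/2}\log q)$. Put $\zeta(00)=\zeta(11)=0$ and

$$\zeta(10)=-\zeta(01)=\frac{\bar\gamma(10)}{1-U(10|10)+U(01|10)}.$$

Then $\zeta\to0$ as $q\to\infty$. The increment

$$\xi=\gamma(\sigma,\sigma')+\zeta(\sigma')-\zeta(\sigma)$$

has conditional mean zero at every step with different inputs.

*Steps with equal inputs.* Here $q-1$ outputs lead to $00$, and one leads to $11$. Consider

$$\sum_{\text{outputs}}G(\sigma,\sigma')\varphi(\sigma')e^{-|\xi|/2}.$$

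The contribution of $00$ tends to $p_{11}$ as $q\to\infty$. The contribution of $11$ stays bounded away from zero, because $\kappa\Lambda=p_{10}p_{01}/p_{11}$ and $|\gamma(\sigma,11)|\le|\log\omega|$. For large $q$, the sum is therefore at least $e^{-E_B}\varphi(\sigma)$. Again let $U$ choose the next output with probability proportional to its summand.

Now multiply along the path. The factors $\varphi$ telescope, giving

$$\sqrt{P_m(y)P_{m'}(y)}\gtrsim e^{-nE_B}\,U(y)\exp\Big(\tfrac12\sum_{\text{equal steps}}|\xi|\Big).$$

Let $\Xi$ be the sum of $\xi$ over the steps with different inputs. The terms $\zeta$ also telescope. So the absolute log-likelihood ratio is at most $|\Xi|+\sum_{\text{equal steps}}|\xi|$ plus a constant. It follows that

$$\min\{P_m(y),P_{m'}(y)\}\gtrsim e^{-nE_B}\,U(y)\,e^{-|\Xi|/2}.$$

Under $U$, the sum $\Xi$ is a martingale with bounded increments. By Chebyshev's inequality, $|\Xi|=O(\sqrt n)$ with probability at least $\frac12$, uniformly over the strategies. Summing over $y$ proves the lemma. ∎

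For $R\ge R^*$, Lemma 4 with $\tau=1$ gives the bound $E_{\rm sp}(R)$, as in Section III-B. For $R<R^*$, apply Lemmas 4 and 5 with $\rho=\rho^*$ and $\tau<R/R^*$. The exponent is at most

$$\tau(E_B-\rho^*R^*)+(1-\tau)E_B=E_B-\tau\rho^*R^*.$$

Letting $\tau\uparrow R/R^*$ completes the proof of Theorem 2. ∎

**Remark 2.** For memoryless noise, adaptation is necessary whenever $R<R^*$. Without feedback, the zero-rate exponent of the $q$-ary symmetric channel is $(1-1/q)E_B$. The best exponent lies on or below the line joining this point to $(R^*,E_{\rm sp}(R^*))$ [7]. So non-adaptive codes fall short of Theorem 2 by at least $(1-R/R^*)E_B/q$.

**Remark 3.** The threshold $q_0$ must depend on both links. Let $p_{\min}$ be the smallest transition probability of $Z_1$. Then the law of $Z_1^n$ dominates $(qp_{\min})^n$ times the uniform law, under which user 1 learns nothing from its outputs. Adaptation can therefore raise the exponent of link 1 by at most $-\log(qp_{\min})$. For fixed $q$, this tends to zero as $Z_1$ approaches uniform noise, while the gap in Remark 2 stays fixed.

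## V. Conclusion

For additive two-way channels with independent positive Markov noises, adaptation gives both users the exponents of noiseless feedback on a range of rates extending strictly below the critical rates. For bursty symmetric noise with fixed error patterns and a sufficiently large alphabet, it does so at all positive rates below capacity, which determines the whole exponent region.

We have not optimized constants. The interval below the critical rate that our proof supplies is short, and $q_0$ is large. The exponent region at low rates for small alphabets, including the binary case, remains open. So does the case of dependent noises, to which the proof of Lemma 2 does not apply.

## References

[1] C. E. Shannon, "Two-way communication channels," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[2] Z. Cheng and N. Devroye, "Two-way networks: When adaptation is useless," *IEEE Trans. Inf. Theory*, 2014.

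[3] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, 1984.

[4] L. Song, F. Alajaji, and T. Linder, "Adaptation is useless for two discrete additive-noise two-way channels," arXiv:1606.01985, 2016.

[5] J.-J. Weng, L. Song, F. Alajaji, and T. Linder, "Capacity of two-way channels with symmetry properties," *IEEE Trans. Inf. Theory*, 2019.

[6] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[7] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inf. Control*, 1967.

[8] Y. Zhong, F. Alajaji, and L. L. Campbell, "Joint source–channel coding error exponent for discrete communication systems with Markovian memory," *IEEE Trans. Inf. Theory*, 2007.

[9] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. Inf. Theory*, 2005.

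[10] R. L. Dobrushin, "An asymptotic bound for the probability of error of information transmission through a channel without memory using feedback," *Probl. Kibern.*, 1962.

[11] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

[12] K. Sh. Zigangirov, "Upper bounds for the error probability for channels with feedback," *Probl. Inf. Transm.*, 1970.

[13] A. G. D'yachkov, "Upper bounds on the error probability for discrete memoryless channels with feedback," *Probl. Inf. Transm.*, 1975.

[14] "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071, 2026.

[15] M. V. Burnashev and H. Yamamoto, "On zero-rate error exponent for BSC with noisy feedback," arXiv:0808.2092, 2008.

[16] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," arXiv:0909.4203, 2009.

[17] A. Ben-Yishai and O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," arXiv:1509.03085, 2015.

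[18] K. Palacio-Baus and N. Devroye, "Achievable error exponents of one-way and two-way AWGN channels," arXiv:1901.06441, 2019.

[19] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

[20] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

[21] S. C. Draper and A. Sahai, "Variable-length channel coding with noisy feedback," *Eur. Trans. Telecommun.*, 2008.
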